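# Possibilistic MPE and MAP inference has a strongly subexponential randomised algorithm if and only if SAT does

Claude

*Autonomous unpublished manuscript*

**Abstract.** MPE and MAP inference in possibilistic networks is NP-complete. For product-based networks, however, the usual reductions to SAT produce formulas whose size either depends on the precision of the degrees or is at least quadratic in the number $N$ of table entries. We show that, for each fixed $0<\varepsilon\le 1/13$, exact inference with arbitrary rational degrees reduces to SAT formulas of size $\tilde O(N^{1+13\varepsilon})$. The reduction is a randomised Turing reduction and takes time $2^{O(N^{1-\varepsilon}\log N)}$. Consequently, inference has a randomised $2^{O(N^{1-\delta})}$-time algorithm for some $\delta>0$ if and only if SAT has one in terms of formula size. Without any oracle, the same method solves product-based networks with $n$ Boolean nodes and in-degree at most $k$, for $2\le k\le n^{1/15}$, in randomised time $2^{n-\Omega(n/(k\sqrt{\log k}))}$. These time bounds omit factors polynomial in the input length.

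## I. INTRODUCTION

A possibilistic network describes uncertain information by a directed acyclic graph and one table of possibility degrees per node. The tables are combined by the minimum or by the product. Three queries are usually considered: the most plausible explanation (MPE), the maximum a posteriori assignment (MAP), and the a posteriori possibility degree (Pr).

Benferhat, Levray and Tabia [1], [2] showed that the decision versions of MPE and MAP are NP-complete for both kinds of networks. They translate min-based networks into SAT. They translate product-based networks, with nonzero degrees of the form $2^{-\alpha}$, into Weighted MaxSAT. Thus a polynomial algorithm exists for inference exactly when one exists for SAT. We extend this equivalence to running times with any exponent $N^{1-\delta}$, where $N$ counts table entries and ignores their precision.

This scale is now the relevant one. Subexponential algorithms for 3SAT were announced in 2026 [4], [5]. They extend to $m$ clauses of width $k$ with polynomially bounded weights, in time $2^{O(km/\sqrt{\log m})}$ [6]. Since they gain only a polylogarithmic factor in the exponent, the authors of [8] propose returning to the Satisfiability Hypothesis of Stearns and Hunt [7]. It states that formulas of length $L$ cannot be decided in time $O(2^{L^{1-\delta}})$ for any $\delta>0$. Reductions to short SAT instances are also the subject of [9]. Our proofs use none of these recent algorithms.

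For min-based networks, and for degrees with $N^{o(1)}$ bits, short encodings are routine. The difficulty is to compare products of long numbers exactly. The method of Frank and Tardos [10] gives formulas of size $\tilde O(N^4)$. Replacing a threshold by exact targets [11] and reducing modulo a random prime gives $\tilde O(N^2)$; see [12]. This is the best precision-independent bound we know. It turns a $2^{O(L^\alpha)}$ algorithm for SAT into a nontrivial inference algorithm only if $\alpha<1/2$. Large weights are also removed in [13], but by a reduction to exponentially large Orthogonal Vectors instances.

We prove three results for networks with rational degrees.

- Inference reduces, in randomised time $2^{O(N^{1-\varepsilon}\log N)}$ times a polynomial, to SAT queries of size $\tilde O(N^{1+13\varepsilon})$, for fixed $0<\varepsilon\le1/13$ (Theorem 2).
- Every $\alpha<1$ therefore suffices. Each of MPE, MAP and Pr, for either kind of network, has a strongly subexponential randomised algorithm exactly when SAT does (Theorem 3).
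- Product-based networks with $n$ Boolean nodes and in-degree at most $k$, where $2\le k\le n^{1/15}$, can be solved in randomised time $2^{(1-\mu)n}$ times a polynomial, with $\mu=\Omega(1/(k\sqrt{\log k}))$ (Theorem 4).

The last result is meant for growing $k$, such as the logarithmic in-degree allowed by tables of polynomial size. For comparison, Chen and Santhanam [14] obtain $\mu=\Omega(k^{-3/2})$ for Max-$k$-CSP with $n$ constraints. The bound of [6] exceeds $2^n$ when $m\ge n$ and $k\gg\sqrt{\log n}$, and the Max-$k$-SAT theorem of [15] concerns fixed $k$.

Our SAT queries never contain the degrees. They refer to sums of explanations, viewed as integer vectors, and the degrees are used only outside the oracle. We borrow approximate counting and sampling [16], [17], isolation [18], and scaling [19]. The pigeonhole principle for short sums is standard in additive combinatorics, and was applied to linear decision trees in [20].

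Sections II and III fix the notation and the queries. Section IV contains the reduction, and Section V derives the three results.

## II. BACKGROUND ON POSSIBILITY THEORY AND POSSIBILISTIC NETWORKS

A possibility distribution $\pi$ assigns a degree in $[0,1]$ to each world $\omega$. The possibility of an event $\phi$ is $\Pi(\phi)=\max_{\omega\models\phi}\pi(\omega)$ [3].

Suppose $\Pi(e)>0$. Product-based conditioning gives $\Pi(q\mid e)=\Pi(q,e)/\Pi(e)$. Min-based conditioning gives $1$ if $\Pi(q,e)=\Pi(e)$, and $\Pi(q,e)$ otherwise.

A possibilistic network is a directed acyclic graph on variables $X_1,\dots,X_n$, each with finitely many and at least two values. Each node has an explicit table $\pi(x_i\mid u_i)$, where $u_i$ instantiates its parents and $\max_{x_i}\pi(x_i\mid u_i)=1$. A world *selects* one entry in each table. Its degree is the minimum of these entries in a min-based network, and their product in a product-based network.

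Degrees are fractions written in binary. We write $N$ for the total number of entries and $\ell$ for the bit length of the input. The size of a CNF formula is its number of literal occurrences. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Randomised algorithms run on a random access machine and succeed with probability at least $2/3$ unless stated otherwise.

## III. INFERENCE TASKS IN POSSIBILISTIC NETWORKS

**Definition 1.** The following problems take a network and an instantiation $e$ of some of its variables.

- **MPE:** return a world $\omega\models e$ of maximum degree, together with this degree.
- **MAP:** given a set $Q$ of unobserved variables, return an instantiation $q$ of $Q$ maximising $\Pi(q,e)$, together with this value.
- **Pr:** given an instantiation $q$ of unobserved variables, return $\Pi(q\mid e)$, assuming $\Pi(e)>0$.

The decision problems of [1] compare the MPE or MAP value with a threshold.

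**Proposition 1.** MAP and Pr can each be answered by at most two MPE queries on the same network.

*Proof.* We have $\max_q\Pi(q,e)=\Pi(e)$, and the restriction to $Q$ of a most plausible explanation attains this value. Both conditioning rules depend only on the MPE values $\Pi(e)$ and $\Pi(q,e)$. ∎

## IV. QUERYING PRODUCT-BASED NETWORKS WITH SHORT SAT FORMULAS

### A. Definition of the optimisation problem

**Definition 2.** A *description* of a finite set $K$ of integer vectors is a Boolean circuit $\mathcal C$ of fan-in two such that $K=\{x:\exists u\ \mathcal C(x,u)=1\}$. Coordinates have a fixed binary encoding. The *size* of the description is its number of gates, inputs included.

**Definition 3.** The problem LinOpt is specified as follows.

- **Input:** a description of size $s$ of a nonempty set $P\subseteq\{0,1\}^d$, and a vector $w\in\mathbb Z^d$ with $|w_i|\le2^b$.
- **Output:** a point $y\in P$ maximising $w\cdot y$.

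We write $jK$ for the set of sums of $j$ elements of $K$, repetitions allowed, with $0K=\{0\}$. It is described by $j$ copies of a description of $K$ and some adders. A witness for $z\in jK$ includes a decomposition of $z$.

A *hash function* is a map $H(x)=Ax+c$ over $\mathbb F_2$, applied to the encoding of $x$, where $A$ is a uniformly random Toeplitz matrix and $c$ is uniform. Its values are uniform and pairwise independent. It is specified by linearly many bits. It has circuits of quasi-linear size, because its evaluation is a polynomial multiplication.

The next lemma is the method of [16], [17], with the query size made explicit.

**Lemma 1.** Let $K$ have a description of size $\sigma$, and let $0<\zeta<1$. In time $\mathrm{poly}(\sigma,1/\zeta)$, using SAT queries of size $\tilde O(\sigma)$, one can:

1. test emptiness and membership, and find elements and their witnesses;
2. estimate $|K|$ within a factor $1\pm\zeta$, with failure probability at most $\zeta$;
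3. if $K\neq\emptyset$, sample within total variation distance $\zeta$ of the uniform distribution on $K$.

*Proof.* Item 1 uses the gate-by-gate CNF encoding and prefix search.

For item 2, let $R=\lceil4(\sigma+1)/\zeta^3\rceil$. For $\kappa=0,1,\dots$, draw a hash function with $\kappa$ output bits and list up to $R$ elements of $K\cap H^{-1}(0)$ by prefix search. The first time this set has fewer than $R$ elements, return $2^\kappa$ times its size. This is exact if $|K|<R$. Otherwise, by Chebyshev's inequality and a union bound, with probability at least $1-\zeta$ all these sets of expected size at least $R/4$ have size within a factor $1\pm\zeta$ of their expectation. One of them has expected size in $[R/4,R/2)$, so the search stops at an accurate one.

For item 3, choose the bits one at a time. Use item 2, with accuracy $\zeta/(10\sigma)$, on the two extensions of the current prefix. ∎

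### B. From product-based networks to linear optimisation

**Definition 4.** For a world $\omega$, let $\chi(\omega)\in\{0,1\}^N$ indicate the entries it selects. Let
$$P_e=\{\chi(\omega):\omega\models e,\ \pi(\omega)>0\}.$$
Suppose all numerators and denominators are at most $2^{b_0}$, and put $\Gamma=3n\,2^{2nb_0}$. The *weight* of a positive entry $t$ is an integer within $1$ of $\Gamma\log t$. Zero entries have weight $0$. These weights form the vector $w$.

**Example 1.** Consider $A\to B$ with entries $\pi(a)=1$, $\pi(\neg a)=1/3$, $\pi(b\mid a)=1/5$, $\pi(\neg b\mid a)=1$, $\pi(b\mid\neg a)=1$ and $\pi(\neg b\mid\neg a)=0$, in this order. For the evidence $b$, the set $P_e$ consists of $(1,0,1,0,0,0)$ and $(0,1,0,0,1,0)$. They represent worlds of degrees $1/5$ and $1/3$.

**Proposition 2.** The vector $w$ and a description of $P_e$ of size $O(N\log N)$ are computable in polynomial time. Every maximiser of $w$ on $P_e$ represents a most plausible explanation.

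*Proof.* Use one witness bit per value of each variable, and require exactly one true bit per variable. An entry is selected when a conjunction of at most $\log N$ of these bits holds. The circuit checks these equivalences, the evidence, and the absence of selected zero entries. Logarithms can be computed to polynomially many bits in polynomial time.

Suppose $\pi(\omega)>\pi(\omega')>0$. Both degrees have denominator at most $2^{nb_0}$, so they differ by at least $2^{-2nb_0}$. As they are at most $1$, so do their logarithms. Hence $w\cdot\chi(\omega)-w\cdot\chi(\omega')\ge3n-2n>0$. ∎

If $P_e$ is empty, every world satisfying $e$ is optimal.

### C. From approximate linear optimisation to SAT

For the rest of Section IV, fix an integer $T$ with $2\le T\le d^{1/13}$, and put
$$M=56T^5,\qquad D=\big\lceil(d+1)\log(2^{14}T^{11})\big\rceil,\qquad h=D/T.$$
Every vector formed below by adding or subtracting points has at most $d+1$ integer coordinates, each of absolute value at most $2M^2T$. Thus *any set of such vectors has at most $2^D$ elements*.

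We may assume that $d$ exceeds a suitable absolute constant, since exhaustive search suffices otherwise. In particular, $M^22^{-D}$ is as small as we wish, and
$$32M\le2^{3D/M}.\tag{1}$$

The error in the next lemma is relative to the variation of $w$ on the given set. This variation may be exponentially smaller than the entries of $w$, so rounding the entries would not suffice.

**Lemma 2.** Let $K\subseteq\{0,\dots,T\}^d$ be nonempty, with a description of size $\sigma$. Let $G>0$ be a given rational such that $|w\cdot(x-x')|\le G$ for all $x,x'\in K$. Using SAT queries of size $\tilde O(T^{10}\sigma)$, and time $2^{O(h)}$ times a polynomial in the input length, one can output a point $x\in K$ which, with probability at least $1/2$, satisfies
$$w\cdot x\ge\max_{x'\in K}w\cdot x'-\frac{G}{4T^3}.$$

*Proof.* Let $x^*$ be a maximiser, let $\eta=1/(8T^3)$, and find some $x_0\in K$. We run the procedure below for every pair
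$$\theta\in\{w\cdot x_0/G+i\eta:0\le i\le8T^3\},\qquad a\in\{2,\dots,T+1\},$$
stopping any run that exceeds the time bound. We return the best point of $K$ found.

Some pair satisfies
$$\theta\le w\cdot x^*/G<\theta+\eta,\qquad |aK|\le2^h|(a-1)K|.\tag{2}$$
Indeed, the product of the $T$ ratios $|aK|/|(a-1)K|$ is at most $2^D$. We analyse this pair. Put $v(x)=w\cdot x/G-\theta$. Then $v(x^*)\ge0$ and $v\ge-1$ on $K$. It suffices to find $x\in K$ with $v(x)\ge-\eta$.

Append a coordinate equal to $1$ to every point of $K$, so that $v$ becomes linear and a sum records its number of terms. Put
$$\beta=D/T^2,\qquad\lambda=6D/M,\qquad W(z)=2^{\beta v(z)+\lambda j}\quad\text{for }z\in jK.$$
Then $W(z+z')=W(z)W(z')$. Since $1\le a-1\le T$ and $\beta T=h$,
$$W(x^*)\ge2^\lambda,\qquad W(y)\ge2^{\lambda-h}\quad\text{for }y\in(a-1)K.\tag{3}$$

*The invariant.* We maintain an integer $j$ and a probability distribution $\nu$ on $jK$ such that
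$$\sum_z\min\{\nu(z),W(z)\}\ge\frac1{2M}.\tag{4}$$
Initially $j=0$ and $\nu$ is concentrated at $0$. Afterwards, $\nu$ is specified by a single vector $\Lambda$. It is the law of the first entry of a uniform element of
$$\mathcal R_j(\Lambda)=\{(z_1,\dots,z_M)\in(jK)^M:z_1+\dots+z_M=\Lambda\}.$$
Each round increases $j$ by at least $1$ and at most $T$, in three steps.

*Step 1: two proposals.* Independently take $Z\sim\nu$, $Y$ uniform in $(a-1)K$, and $Y'$ uniform in $aK$. Let $\varphi_1$ be the law of $Z+Y$, and let $\varphi_2$ be the law of $Z+Y'-Y$. Put $j_1=j+a-1$, $j_2=j+1$, and
$$m_i=\sum_{z\in j_iK}\min\{\varphi_i(z),\,2^{-2h-\lambda}W(z)\}.$$
We claim that
$$\max(m_1,m_2)\ge\frac{2^{-2h}}{4M}.\tag{5}$$

Call $u\in j_1K$ *heavy* if $\varphi_1(u)>2^{-\lambda}W(u)$. For $z\in jK$, let $f(z)$ be the probability that $z+Y$ is heavy, and let $\psi(z)=\min\{\nu(z),W(z)\}$.

- Assume $\sum_z\psi(z)f(z)<1/(4M)$. By (4), the non-heavy points have $\varphi_1$-probability at least $\sum_z\psi(z)(1-f(z))\ge1/(4M)$. Each such point $u$ contributes at least $2^{-2h}\varphi_1(u)$ to $m_1$. This gives (5).

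- Assume $\sum_z\psi(z)f(z)\ge1/(4M)$. By (2), $Y'$ takes each value in $(a-1)K+x^*$ with probability at least $2^{-h}/|(a-1)K|$. Therefore, for $z\in jK$,
$$\varphi_2(z+x^*)\ge2^{-h}\,\mathbb E[\varphi_1(z+Y)]\ge2^{-2h}W(z)f(z).$$
The second inequality uses the definition of heavy points and (3). Also by (3), $2^{-2h-\lambda}W(z+x^*)\ge2^{-2h}W(z)$. So the point $z+x^*\in j_2K$ contributes at least $2^{-2h}\psi(z)f(z)$ to $m_2$. Summing over $z$ gives (5).

*Step 2: filtering.* A *trial of type $i$* draws $z\sim\varphi_i$ and rejects it if $z\notin j_iK$. Otherwise it accepts $z$ with a probability within a factor $2$ of
$$\min\{1,\;2^{-2h-\lambda}W(z)/\varphi_i(z)\}.$$
We explain below how to implement trials.

By (5), one type has acceptance probability at least $2^{-2h}/(8M)$. Using $O(2^{4h}M^2D)$ trials, estimate both acceptance probabilities to within $2^{-2h}/(32M)$. By Hoeffding's inequality this fails with probability at most $2^{-D}$. Choose the type $i$ with the larger estimate. Its acceptance probability is at least $2^{-2h}/(16M)$.

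Set $j:=j_i$. By (1), the law $\mu$ of an accepted point satisfies
$$\mu(z)\le32M\,2^{-\lambda}W(z)\le2^{-3D/M}W(z).\tag{6}$$
Draw $M$ independent points from $\mu$ with fresh trials. Allowing $\lceil16MD\,2^{2h}\rceil$ trials per point, this fails with probability at most $Me^{-D}$.

*Step 3: keeping only the sum.* Let $\Lambda$ be the sum of these $M$ points. It specifies the new $\nu$.

There are at most $2^D$ possible sums. Except with probability $2^{-D}$, the observed sum therefore has probability at least $2^{-2D}$. By (6), that probability is at most $|\mathcal R_j(\Lambda)|\,2^{-3D}W(\Lambda)$. Hence
$$|\mathcal R_j(\Lambda)|\,W(\Lambda)\ge2.\tag{7}$$

Consider the tuples of $\mathcal R_j(\Lambda)$ in which every entry satisfies $\nu(z_i)>W(z_i)$. Each has probability greater than $W(\Lambda)$ under the product distribution $\nu^{\otimes M}$. So there are at most $1/W(\Lambda)\le|\mathcal R_j(\Lambda)|/2$ of them.

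At least half of the tuples thus contain an entry with $\nu(z_i)\le W(z_i)$. By symmetry, the first entry has this property with probability at least $1/(2M)$. This restores (4).

*Termination.* Stop after the first round with $j\ge M$; then $j\le2M$. Since $|\mathcal R_j(\Lambda)|\le2^{DM}$, (7) gives $\log W(\Lambda)\ge-DM$. Use the oracle to decompose $\Lambda$ into $jM$ points of $K$. The best summand $x$ satisfies $\beta v(x)+\lambda\ge-D/j\ge-D/M$. Therefore
$$v(x)\ge-\frac{7D}{M\beta}=-\eta.$$
There are at most $M$ rounds, so the failures listed so far have total probability $O(M^22^{-D})\le1/4$.

*Implementation.* Sampling from $\varphi_i$ requires uniform samples from $\mathcal R_j(\Lambda)$, $(a-1)K$ and $aK$. Moreover,
$$\varphi_1(z)=\frac{\big|\{((z_1,\dots,z_M),y)\in\mathcal R_j(\Lambda)\times(a-1)K:z_1+y=z\}\big|}{|\mathcal R_j(\Lambda)|\;|(a-1)K|},$$
and $\varphi_2(z)$ is the analogous ratio with an additional factor $aK$. In the first round, take $\Lambda=0$. All these sets have descriptions of size $\tilde O(M^2\sigma)=\tilde O(T^{10}\sigma)$, so Lemma 1 applies. The value $W(z)$ is approximated directly, without the oracle.

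The analysis above assumed exact samples and accurate estimates. The number $B$ of calls to Lemma 1 is at most $2^{O(h)}\mathrm{poly}(d)$. With $\zeta=1/(100B)$, the actual run can be coupled with such an ideal run so that they differ with probability at most $1/100$. The claimed time and success probability follow. ∎

### D. From exact linear optimisation to SAT

**Theorem 1.** For every integer $2\le T\le d^{1/13}$, LinOpt has a randomised algorithm that takes time $2^{O(d\log T/T)}\mathrm{poly}(s,b)$ and uses SAT queries of size $\tilde O(T^{13}s)$. Its output always belongs to $P$.

*Proof.* Fix a maximiser $y^*$. The *gap* of a sum $z$ of $j$ points of $P$ is $j\,w\cdot y^*-w\cdot z$. Gaps are nonnegative and additive.

A *$g$-list* is a list of descriptions of nonempty subsets of $P$ such that all their points have gap at most $g$, and at least one subset contains $y^*$. The list $(P)$ is a $g_0$-list for $g_0=d2^b$. Let $J=\lfloor\log g_0\rfloor+1$.

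We show how to turn a $g$-list into a $(g/2)$-list with failure probability at most $1/(5J)$. The new list has at most
$$R=\lceil2^h(D+\ln(10J))\rceil$$
members, each with a description of size $\tilde O(T^2s)$. After $J$ such phases all gaps are below $1$. They are integers, so any point of any listed set is then optimal.

*Step 1: finding a good sum that contains $y^*$.* Put $\gamma=g/(4T^2)$. For every listed set $C$, every $1\le i\le T$ and every $1\le\kappa\le D+1$, repeat the following $\lceil16\cdot2^h\ln(10J)\rceil$ times.

1. Draw a hash function $H$ with $\kappa$ output bits, and let $K=iC\cap H^{-1}(0)$. Skip this repetition if $K$ is empty.
2. Apply Lemma 2 with $G=Tg$ to obtain $z\in K$. The permitted error is $\gamma$.
3. Decompose $z$ into $i$ points of $C$, and add $T-i$ further copies of the best summand. Place the resulting vector in a pool $\mathcal A\subseteq TP$.

Consider a listed set $C$ containing $y^*$, and define
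$$U_i=\{z\in iC:\mathrm{gap}(z)\le i\gamma\}.$$
These sets are nonempty, with $|U_0|=1$ and $|U_T|\le2^D$. Hence $|U_i|\le2^h|U_{i-1}|$ for some $i$. Fix this $i$, and fix $\kappa$ with $2|U_i|\le2^\kappa<4|U_i|$.

We have $U_{i-1}+y^*\subseteq U_i$. By pairwise independence, the probability that $H$ vanishes at exactly one point of $U_i$, and that this point lies in $U_{i-1}+y^*$, is at least
$$|U_{i-1}|\,2^{-\kappa}\big(1-|U_i|2^{-\kappa}\big)\ge2^{-h}/8.$$
That point has gap at most $(i-1)\gamma$. A successful call to Lemma 2 then returns a point of $K$ with gap at most $i\gamma$, which must be the same point. Its best summand has gap at most $\gamma$.

Each repetition with these parameters thus succeeds with probability at least $2^{-h}/16$. Except with probability $1/(10J)$, the pool contains a vector $z^*$ such that
$$\mathrm{gap}(z^*)\le T\gamma,\qquad z^*-y^*\in(T-1)P.$$

Discard every vector whose $w$-value is more than $T\gamma$ below the best value in the pool. Then $z^*$ survives, and every survivor has gap at most $2T\gamma$.

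*Step 2: shortening the list.* Repeat the following $R$ times, or until the pool is empty.

1. Draw $T$ independent uniform elements of the current pool, and let $S$ be their sum.
2. Add $C_S=\{y\in P:S-y\in(T^2-1)P\}$ to the new list.
3. Delete from the pool every $z$ such that $S-z\in(T^2-T)P$.

Each $C_S$ is nonempty. Its points have gap at most $\mathrm{gap}(S)\le2T^2\gamma=g/2$. If $S$ deletes $z^*$, then $y^*\in C_S$. It remains to show that the pool becomes empty.

Let $r(S)$ be the number of $T$-tuples from the current pool $\mathcal A$ with sum $S$. Every entry of every such tuple is deleted, so at least $r(S)^{1/T}$ vectors are deleted. Furthermore,
$$\mathbb E[1/r(S)]=\frac{|T\mathcal A|}{|\mathcal A|^T}\le\frac{2^D}{|\mathcal A|^T}.$$
Convexity of $t\mapsto t^{-1/T}$ gives $\mathbb E[r(S)^{1/T}]\ge2^{-h}|\mathcal A|$. After $R$ repetitions, the expected size of the pool is at most $2^D(1-2^{-h})^R\le1/(10J)$. This completes the analysis of a phase.

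*Cost.* The total failure probability is at most $1/5$. Each phase takes time $2^{O(h)}\mathrm{poly}(s,b)$. The sets $K$ have descriptions of size $\tilde O(T^3s)$, so all queries have size $\tilde O(T^{13}s)$. If a failed run exceeds the time bound or produces an empty list, return any point of $P$. ∎

## V. COMPLEXITY ANALYSIS OF INFERENCE IN POSSIBILISTIC NETWORKS

### A. From querying possibilistic networks to SAT

**Theorem 2.** Fix $0<\varepsilon\le1/13$. In min-based and product-based networks with rational degrees, MPE, MAP and Pr can be solved exactly by a randomised algorithm that takes time
$$2^{O(N^{1-\varepsilon}\log N)}\,\mathrm{poly}(\ell)$$
and uses SAT queries of size $\tilde O(N^{1+13\varepsilon})$.

*Proof.* By Proposition 1, it suffices to treat MPE. For product-based networks, use Proposition 2 and Theorem 1 with $d=N$ and $T=\lfloor N^\varepsilon\rfloor$. Instances with $T<2$ have bounded $N$ and are solved directly.

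For min-based networks, we follow [1]. A world has degree at least $t$ exactly when it selects no entry below $t$. This condition and the evidence have an encoding of size $O(N\log N)$. Try every table entry as $t$, and find a witness for the largest feasible one. ∎

### B. From SAT to querying possibilistic networks

**Definition 5.** An algorithm is *strongly subexponential* if it takes time $2^{O(N^{1-\delta})}\mathrm{poly}(\ell)$ for some constant $\delta>0$. For SAT and Weighted MaxSAT, $N$ denotes the number of literal occurrences.

**Theorem 3.** If one of the following problems has a strongly subexponential randomised algorithm, then all of them do:

- SAT;
- Weighted MaxSAT, with weights written in binary;
- MPE, MAP or Pr in min-based networks with rational degrees;
- MPE, MAP or Pr in product-based networks with rational degrees.

More precisely, suppose SAT formulas of size $L$ can be decided in randomised time $2^{O(L^\alpha)}$, where $1/2\le\alpha<1$. Then all these problems can be solved in randomised time
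$$2^{\tilde O(N^{14\alpha/(1+13\alpha)})}\,\mathrm{poly}(\ell).$$

*Proof.* Assume the algorithm for SAT; any strongly subexponential one meets the stated bound for some such $\alpha$. Apply Theorem 2 with
$$\varepsilon=\frac{1-\alpha}{1+13\alpha}\le\frac1{15}.$$
Then
$$1-\varepsilon=\alpha(1+13\varepsilon)=\frac{14\alpha}{1+13\alpha}<1.$$
Answer each query by the majority of polynomially many runs of the SAT algorithm, so that all answers are correct with high probability. This gives the stated bound for inference.

For Weighted MaxSAT, apply Theorem 1 to the set of attainable vectors of clause truth values, padded with zeros to dimension $N$. This set has a description of size $O(N)$.

For the converse, SAT is a special case of Weighted MaxSAT. For networks, we use a bounded in-degree version of the construction in [1], [2]. Write a formula of size $L$ as a circuit with $O(L)$ gates of fan-in at most two. Make each input a root with both degrees equal to $1$. Make each gate a node that gives degree $1$ to its correct value and $0$ to the other.

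This network has $O(L)$ entries, and the two chain rules agree on it. The event "the output is true" has possibility $1$ exactly when the formula is satisfiable. This possibility is the MPE or MAP value when the event is the evidence. It is also the answer to a Pr query with empty evidence. ∎

### C. Inference in networks of large in-degree

When many objectives share one feasible set, tables can replace the oracle.

**Proposition 3.** There is an absolute constant $c_0$ with the following property. Let $P\subseteq\{0,1\}^d$ be nonempty and explicitly given, and let $2\le T\le d^{1/13}$ be an integer. After preprocessing in time $2^{c_0d\log T}$, LinOpt can be solved for any $w$ in randomised time $2^{c_0d\log T/T}\mathrm{poly}(d,b)$, without an oracle.

*Proof.* The algorithm of Theorem 1 uses the oracle only to:

- test membership in, find elements of, and decompose elements of the sets $P$, $C_S$, $K$ and their iterated sums;
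- sample from $(a-1)K$, $aK$ and $\nu$;
- evaluate $\varphi_1$ and $\varphi_2$.

Each request is specified by a hash function, a constant number of vectors such as $S,\Lambda,z$, and a constant number of small integers. This takes $O(D)$ bits, and the answer does not depend on $w$.

Each answer can be computed exactly in time $2^{O(D)}$. Indeed, iterated sums and numbers of representations are obtained by repeated convolution over at most $2^D$ vectors. Store all the answers. For each distribution, store its cumulative counts, so that binary search gives samples with exponentially small error in polynomial time. Finally, $D=O(d\log T)$. ∎

**Theorem 4.** There is an absolute constant $c>0$ with the following property. In product-based networks with rational degrees, $n$ Boolean nodes and in-degree at most $k$, where $2\le k\le n^{1/15}$, MPE, MAP and Pr can be solved in randomised time
$$2^{\left(1-c/(k\sqrt{\log k})\right)n}\,\mathrm{poly}(\ell).$$

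*Proof.* Start from the weights of Definition 4, and let $w_{\max}$ be their largest absolute value. Give weight $-2nw_{\max}-1$ to every entry that is zero or contradicts $e$. The *score* of a world is the total weight of its selected entries. A world of maximum score is either a most plausible explanation, or selects one of these forbidden entries, in which case $\Pi(e)=0$.

For a small constant $0<c_1\le1/10$, put
$$p=\frac{c_1}{k\sqrt{\log k}},\qquad T=\lceil1/p\rceil.$$
For a set $F$ of $\lfloor pn\rfloor$ variables, let $\mathcal I$ consist of the nonempty subsets of $F$ contained in the scope of some table. Put $d=|\mathcal I|$. All singletons belong to $\mathcal I$, so $d\ge|F|$.

A fixed set $I$ lies in a uniformly random $F$ with probability at most $p^{|I|}$. Since $p(k+1)\le1$, some $F$ satisfies
$$d\le pn+n\big((1+p)^{k+1}-1-p(k+1)\big)\le pn+4np^2k^2\le\frac{5c_1n}{\log k}.$$
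Find it among the at most $2^{n/2}$ candidates.

We have $\log T\le(3+\log(1/c_1))\log k$. We can therefore fix $c_1$ so that $c_0d\log T\le n/2$. Since $k\le n^{1/15}$, we also have $T^{13}\le|F|\le d$ once $n$ exceeds an absolute constant. Smaller networks are solved directly.

Preprocess, by Proposition 3, the set
$$P=\Big\{\big(\textstyle\prod_{i\in I}x_i\big)_{I\in\mathcal I}:x\in\{0,1\}^F\Big\}.$$
For each assignment outside $F$, the score is a multilinear polynomial in $x$ whose nonconstant monomials are indexed by $\mathcal I$. Its coefficients are integers computable in time $\mathrm{poly}(\ell)$. Maximising it is an instance of LinOpt over $P$, and costs $2^{pn/2}\mathrm{poly}(\ell)$.

Return the best world found. Only the call containing a fixed optimal world needs to succeed. Up to polynomial factors, the total time is
$$2^{n/2}+2^{n-|F|+pn/2}=O\big(2^{(1-p/2)n}\big).$$
Proposition 1 extends the result to MAP and Pr. ∎

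## VI. CONCLUSIONS

The equivalence between possibilistic inference and SAT extends from polynomial time to randomised time $2^{O(N^{1-\delta})}$, whatever the precision of the rational degrees. Under the randomised Satisfiability Hypothesis neither kind of network admits such an algorithm. If the hypothesis fails, both do. The reduction never uses normalisation, so it also applies to MPE in Bayesian networks.

The reduction is randomised, takes superpolynomial time, and does not preserve the value of $\delta$. We leave open whether it can be derandomised, and whether product-based inference and SAT have exactly the same optimal power in the exponent.
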